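# SPLINE CONFIDENCE INTERVALS WITH ACROSS-THE-FUNCTION COVERAGE UNDER EVERY SEQUENTIAL DESIGN ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observations $y_i=g(t_i)+\varepsilon_i$, $i=1,\dots,n$, are taken with conditionally sub-Gaussian errors at real points $t_i$, each of which may depend in any way on the earlier data. Wahba's Bayesian confidence intervals have half-length $z\sigma\sqrt{a_{ii}(\lambda)}$, where $a_{ii}(\lambda)$ is a diagonal entry of the spline influence matrix. They are judged by the fraction of the values $g(t_i)$ that they cover. The guarantees known to us for arbitrary sequential designs make $z$ grow with $n$. We show that for Wahba's criterion no growth is needed.

Let the order $m$ be arbitrary, let $\lambda$ be nonrandom, and let $n\lambda\int (g^{(m)})^2/\sigma^2$ be bounded. On $[0,1]$ it suffices instead that $g^{(m)}/\sigma$ be bounded and $\lambda=O(n^{-2m/(2m+1)})$. Then the intervals can be recentered so that a multiplier free of $n$ and of the design gives expected coverage of at least 95%. The main step is an estimate for polynomial regression whose error is $O_P(\sigma/\sqrt n)$ at all but any prescribed fraction of the design points, with no condition on the design.

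The linear spline needs no recentering. The cubic spline does, since its coverage can tend to zero when $g=0$. For the thin plate spline in the plane, no choice of center permits a multiplier of smaller order than $n^{1/4}$ for all linear $g$. Our constants are not sharp, and the value $z=1.96$ is not claimed.

Key words: Spline smoothing, sequential design, average coverage, stochastic regression

## 1. INTRODUCTION

Let the data satisfy

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,2,\dots,n,\quad t_i\in\mathbb R, \tag{1.1}$$

with $g$ a fixed function. For some increasing $\sigma$-fields $\mathcal F_i$, we suppose that $t_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and

$$E(e^{u\varepsilon_i}\mid\mathcal F_{i-1})\le e^{\sigma^2u^2/2},\qquad u\in\mathbb R. \tag{1.2}$$

We call this a *sequential design*. The rule that produces the $t_i$ need not be known, randomized or stable. Dose finding, stochastic approximation and Bayesian optimization in one variable are examples. So is the autoregression $t_i=y_{i-1}$, stationary or not.

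Put $J(f)=\int(f^{(m)})^2$. The smoothing spline $g_{n,\lambda}$ minimizes $n^{-1}\sum(y_i-f(t_i))^2+\lambda J(f)$, and its fitted values are $A(\lambda)y$. Wahba (1981) showed that $\sigma^2A(\lambda)$ is a posterior covariance matrix, and proposed the intervals

$$g_{n,\lambda}(t_i)\pm z\sigma\sqrt{a_{ii}(\lambda)}. \tag{1.3}$$

She then set the prior aside and asked what fraction of the $n$ values $g(t_i)$ of a fixed smooth function they cover. This is now called *across-the-function coverage*. Her designs were fixed in advance.

A sequential design leaves the posterior unchanged, but it can ruin coverage for a fixed $g$. By the law of the iterated logarithm, one can sample at a site until the interval there misses, and then go elsewhere. This is why intervals for such designs carry multipliers that grow with $n$.

There is a reason to hope that Wahba's criterion is exempt. Suppose the design uses countably many fixed sites, and $g$ is estimated by the mean at each. Let site $j$ receive $N_j$ observations with error sum $S_j$. Its squared standardized error is $S_j^2/(\sigma^2N_j)$, and an average over the design points counts it $N_j$ times. By Wald's identity $E\sum S_j^2\le n\sigma^2$. So the expected fraction missed is at most $1/z^2$, whatever the design. This paper determines how much of that survives smoothing.

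We measure the roughness of $g$ relative to $\lambda$ by $B(\lambda)$, where

$$B(\lambda)^2=\frac{n\lambda J(g)}{\sigma^2}\qquad\text{or}\qquad B(\lambda)^2=\frac{n\lambda^{1+1/(2m)}}{\sigma^2}\sup_{[0,1]}|g^{(m)}|^2. \tag{1.4}$$

Here $g^{(m-1)}$ is absolutely continuous. The first definition may always be used, and the second may be used when the design lies in $[0,1]$. The second is bounded at the customary order $\lambda\asymp n^{-2m/(2m+1)}$.

The work has four parts.

1. For a polynomial $g$ we construct an estimate whose $k$th largest error at the design points is $O_P(\sigma\sqrt{\log(en/k)/k})$, uniformly in $k$ and over all sequential designs (Theorem 1).

2. We apply it locally to obtain new centers for (1.3). For nonrandom $\lambda$ and each $q\in[1,2)$, the expected fraction missed is at most $C(1+B(\lambda)^q)/z^q$. Choosing $\lambda$ from $L$ candidates costs a factor $\sqrt{\log eL}$ in $z$ (Theorem 2). The lengths are those of the realized design, so they shrink wherever the experimenter has concentrated.

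3. We show that the spline itself will serve as center when $m=1$, but not when $m=2$ (Theorems 3 and 4).

4. We show that Theorem 1 has no logarithm-free analogue for mean square error, and none for designs in the plane (Theorem 5). Wahba explained her intervals by comparing mean square error with average posterior variance. Under sequential designs that comparison fails for every estimate, although on the line the coverage property can be saved.

We have not optimized the constants or run simulations. We also do not prove that cross validation keeps $B(\hat\lambda)$ bounded.

For fixed designs, across-the-function coverage was analyzed by Nychka (1988). Average coverage guarantees were given by Cai, Low and Ma (2014) and by Armstrong, Kolesár and Plagborg-Møller (2022).

For sequential designs, Lai and Wei (1982) found that least squares pays the logarithm of the largest eigenvalue of the design matrix. Khamaru et al. (2021) give debiased estimates under eigenvalue conditions, together with lower bounds. Shin, Ramdas and Rinaldo (2021) treat sample means, and Delattre and Gaïffas (2011) treat kernel estimates, with logarithmic factors.

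The simultaneous bands of Abbasi-Yadkori, Pál and Szepesvári (2011) and Chowdhury and Gopalan (2017) have as multiplier the square root of a log determinant, which for splines can be a power of $n$. Janz, Burt and González (2020) reduce it by fitting separately on the cells of a partition, as we shall also do. Vakili, Scarlett and Javidi (2021) asked how small such multipliers can be. Lattimore (2023) and Hu and Simchi-Levi (2026) showed that for some kernels they must be large. We know of no earlier result for (1.3), or for polynomial regression of positive degree, that is free of both logarithms and design conditions.

Below, $C$ and $c$ are positive constants that depend only on $m$ and $q$. They may change from line to line.

## 2. POLYNOMIAL REGRESSION WITH A SEQUENTIAL DESIGN

We shall fit by making many residual sums small at once. That idea goes back to Nemirovskii (1985), and the calibration $\log(en/k)$ appears in Dümbgen and Spokoiny (2001). The usual sums over all intervals cannot be used here. By bisection, a design can put every positive error to the left of every negative one, and some interval sum is then of order $n$. Our sums are instead built around the design points themselves, and run forward in time.

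The *shells* about $a\in\mathbb R$ are the point $\{a\}$ and the sets $\{t:2^j\le|t-a|<2^{j+1}\}$, $j\in\mathbb Z$. Let $K$ be an integer depending only on $m$, to be fixed in the proof of Lemma 3.

Call $(s,k)$ a *pair* if $1\le k\le s\le n$ and $k\in\{1,2,4,\dots\}$. For each pair, form a set $U_{s,k}$ by going through $i=s,s+1,\dots,n$ in order. Accept $i$ if both of the following hold:

- fewer than $k$ accepted indices have their design points in the same shell about $t_s$ as $t_i$;
- fewer than $Kk$ indices have been accepted altogether.

Whether $i$ is accepted is $\mathcal F_{i-1}$-measurable. For $v\in\mathbb R^n$ put

$$Q_{s,k}(v)=\frac1{8Kk}\Big\{\Big(\sum_{i\in U_{s,k}}v_i\Big)^2+\sum_{\mathcal S}\Big(\sum_{i\in U_{s,k},\,t_i\in\mathcal S}v_i\Big)^2\Big\}, \tag{2.1}$$

where $\mathcal S$ runs over the shells about $t_s$. Then define

$$\Psi(v)=\sum_{(s,k)}k\,e^{Q_{s,k}(v)},\qquad \|v\|=\inf\{x>0:\Psi(v/x)\le en^2\}. \tag{2.2}$$

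The function $\Psi$ is convex and even, and $\Psi(0)\le\sum_s(2s-1)=n^2$. Hence $\|\cdot\|$ is a seminorm.

We identify a function with its vector of values at the design points, and write $v_1^*\ge\dots\ge v_n^*$ for the ordered $|v_i|$. Let $\tilde g$ be a polynomial $P$ of degree less than $m$ that minimizes $\|y-P\|$, with ties broken measurably. This is a convex problem, and it does not involve $\sigma$.

**Theorem 1.** *Let $g$ be a polynomial of degree less than $m$, and let $x\ge1$. Under any sequential design on $\mathbb R$, with probability at least $1-\sqrt2e^{-x^2}$,*

$$(\tilde g-g)^*_k\le Cx\sigma\sqrt{\frac{\log(en/k)}{k}},\qquad k=1,\dots,n. \tag{2.3}$$

Taking $k=\lceil\alpha n\rceil$ gives intervals of length $O(\sigma/\sqrt n)$ that cover at least a fraction $1-\alpha$ of the $g(t_i)$. Neither the design nor the coefficients need be bounded.

The proof rests on three lemmas. The first is a form of the normal mixture argument of Robbins (1970).

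**Lemma 1.** *Let $z_i$, $s\le i\le n$, be $\mathcal F_{i-1}$-measurable elements of a separable Hilbert space, with $\sum|z_i|^2\le V$ for a constant $V>0$. Then*

$$E\Big[\exp\Big\{\Big|\sum_{i\ge s}\varepsilon_iz_i\Big|^2\Big/(4\sigma^2V)\Big\}\Bigm|\mathcal F_{s-1}\Big]\le\sqrt2 .$$

*Proof.* Take $\sigma=1$. Put $S_i=\sum_{j=s}^i\varepsilon_jz_j$ and $W_i=V+\sum_{j=s}^i|z_j|^2$. Writing $e^{x^2/2}=Ee^{\xi x}$ with $\xi$ standard normal and using (1.2), we get for real $b$

$$E\Big[\exp\frac{(b+|z_i|\varepsilon_i)^2}{2W_i}\Bigm|\mathcal F_{i-1}\Big]\le\Big(\frac{W_i}{W_{i-1}}\Big)^{1/2}\exp\frac{b^2}{2W_{i-1}} .$$

Apply this to the component of $S_{i-1}$ along $z_i$. The orthogonal component does not change, and $W_i\ge W_{i-1}$. Thus $W_i^{-1/2}\exp(|S_i|^2/2W_i)$ is a supermartingale. It starts at $V^{-1/2}$, and $W_n\le2V$. ∎

Let $P(t)=\sum_{l<m}c_l(t-a)^l$ satisfy $P(a)\ge\delta>0$, and put $\omega(r)=\sum_{l\ge1}|c_l|r^l$. Note that $\omega(r)/r$ is nondecreasing. Let $j_0$ be the largest integer with $\omega(2^{j_0})\le\delta/2$, with $j_0=\infty$ if $P$ is constant. Call a shell about $a$ *near* if it lies in $|t-a|<2^{j_0}$. On near shells $P\ge\delta/2$.

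**Lemma 2.** *For each $u>1$ there is an integer $D=D(m,u)$ such that $|P|\ge u\delta$ on all but $D$ of the shells that are not near.*

*Proof.* Two nonzero terms $|c_l|r^l$ and $|c_{l'}|r^{l'}$, $0\le l<l'<m$, are within a factor $2m$ of each other only for $r$ in a range whose endpoints have ratio at most $4m^2$. Discard the boundedly many shells that meet one of these ranges. On the others one term dominates, and $|P(t)|\ge\omega(|t-a|)/(2m)$.

On shell $j>j_0$ we have $\omega\ge2^{j-j_0-1}\omega(2^{j_0+1})>2^{j-j_0-2}\delta$. It therefore suffices also to discard the shells $j\ge j_0$ with $2^{j-j_0}<8mu$. ∎

The third lemma is deterministic, and is the main point.

**Lemma 3.** *$K$ can be chosen so that, for every real sequence $t_1,\dots,t_n$ and every polynomial $P$ of degree less than $m$,*

$$P^*_k\le C\|P\|\sqrt{\log(en/k)/k},\qquad k=1,\dots,n. \tag{2.4}$$

*Proof.* Let $v_i=P(t_i)$, and suppose $v\ne0$. Put $w(l)=\{l/(2+\log(n/l))\}^{1/2}$. Let $M$ maximize $v^*_l\,w(l)$, and put $\delta=v^*_M$. We must show that $\delta w(M)\le C\|v\|$.

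Since $d\log w/d\log l\le3/4$,

$$v^*_l\le\delta(M/l)^{3/4},\qquad l\le M .$$

Hence, for $u>1$,

$$\#\{i:|v_i|\ge u\delta\}\le Mu^{-4/3},\qquad \sum_{|v_i|\ge u\delta}|v_i|\le4\delta Mu^{-1/3}. \tag{2.5}$$

We first find a cluster of design points on which $|P|$ is about $\delta$. By (2.5), at least $M/2$ indices have $\delta\le|v_i|\le2\delta$. Suppose $P$ is not constant. The set $\{\delta\le|P|\le2\delta\}$ is then a union of at most $2m$ compact intervals. One of them, $G$, contains at least $M/(4m)$ design points, counted with multiplicity. Changing sign if necessary, take $P>0$ on $G$.

By equivalence of norms on polynomials, there is an integer $C_1=C_1(m)$ such that the expansion about any $a\in G$ has

$$\omega(|G|)\le C_1\sup_G|P|\le2C_1\delta .$$

Thus $\omega(|G|/(4C_1))\le\delta/2$, and so $2^{j_0}>|G|/(8C_1)$. Divide $G$ into $8C_1$ equal parts, and let $G'$ be the part with the most design points. Then $G'$ lies in the near shells about each of its own points. It contains $M'\ge M/(32mC_1)$ design points. If $P$ is constant, $G'=\mathbb R$ has both properties.

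Let $i_1<\dots<i_{M'}$ index the design points in $G'$. Let $k$ be the largest power of two with $3k-2\le M'$. Then $k\ge\gamma M$, where $\gamma=1/(192mC_1)$. We now fix

$$u=(16/\gamma)^3,\qquad D=D(m,u),\qquad K=D+2 .$$

These depend only on $m$.

Let $s$ be one of the $k$ indices $i_k,\dots,i_{2k-1}$. Then $(s,k)$ is a pair, and at least $k$ indices $i\ge s$ have $t_i\in G'$. Apply Lemma 2 with $a=t_s$. Of the shells that are not near, call those on which $|P|\ge u\delta$ *far*, and call the rest *intermediate*. There are at most $D$ intermediate shells. By (2.5), the far shells hold at most $k$ design points, and the sum of $|v_i|$ over these is at most $k\delta/4$.

At least $k$ members of $U_{s,k}$ lie in near shells. If $U_{s,k}$ has $Kk$ members, this holds because at most $Dk+k$ lie elsewhere. If it has fewer, then either some near shell has its full quota of $k$, or every $i\ge s$ with $t_i\in G'$ was accepted.

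The sum of $v_i$ over the near members is therefore at least $k\delta/2$. It equals the sum over $U_{s,k}$, less the intermediate sums, less the far sum. By the Cauchy–Schwarz inequality,

$$k\delta/4\le\{(D+1)\,8Kk\,Q_{s,k}(v)\}^{1/2},\qquad\text{so}\qquad Q_{s,k}(v)\ge\frac{k\delta^2}{128K^2}.$$

This holds for $k$ values of $s$. For any $x>\|v\|$ it follows that

$$en^2\ge\Psi(v/x)\ge k^2\exp\{k\delta^2/(128K^2x^2)\}.$$

Thus $\delta^2\le Cx^2(1+2\log(n/k))/k$. Since $k\ge\gamma M$, we obtain $\delta w(M)\le Cx$. ∎

*Proof of Theorem 1.* The expression in braces in (2.1) is $|\sum v_iz_i|^2$ for the following vectors $z_i$. If $i$ is accepted, $z_i$ has a one in a common coordinate, a one in the coordinate of its shell, and zeros elsewhere. Otherwise $z_i=0$. Lemma 1 with $V=2Kk$ gives

$$E\big[e^{Q_{s,k}(\varepsilon/\sigma)}\mid\mathcal F_{s-1}\big]\le\sqrt2, \tag{2.6}$$

and so $E\Psi(\varepsilon/\sigma)\le\sqrt2n^2$.

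For $x\ge1$, Hölder's inequality gives $\Psi(v/x)\le n^2(\Psi(v)/n^2)^{1/x^2}$. Hence

$$\|v\|^2\le\max\{1,\log(\Psi(v)/n^2)\}. \tag{2.7}$$

By Markov's inequality, $P(\|\varepsilon\|>x\sigma)\le\sqrt2e^{-x^2}$. Finally $\|\tilde g-g\|\le2\|\varepsilon\|$, and Lemma 3 applies. ∎

We remark that the proof also gives a simultaneous band. The set $\{P:\|y-P\|\le x\sigma\}$ contains $g$ with the probability stated in Theorem 1. Its width at $t_i$ is at most $2x\sigma\sum_l|P_l(t_i)|$, where the $P_l$ form an Auerbach basis for the polynomial value vectors under $\|\cdot\|$. By Lemma 3, its $k$th largest width obeys the bound in (2.3).

## 3. INTERVALS FOR A SMOOTH FUNCTION

Write $\rho=n\lambda$. Evaluating the spline criterion at its minimum gives

$$y'A(\lambda)y=\sup_f\Big\{2\sum y_if(t_i)-\sum f(t_i)^2-\rho J(f)\Big\}, \tag{3.1}$$

and therefore, with $0/0=0$,

$$a_{ii}(\lambda)=\sup_f\frac{f(t_i)^2}{\sum_jf(t_j)^2+\rho J(f)} . \tag{3.2}$$

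Let $I=[l2^j,(l+1)2^j)$, $j,l\in\mathbb Z$, be a dyadic interval. Let $3I$ be its union with its two neighbors of the same length, and let $N(\cdot)$ count design points. Define the *capacity* of $I$ by

$$\kappa(I)=\rho|I|^{1-2m}.$$

Call $I$ *light* if $N(3I)\le\kappa(I)$, and *heavy* otherwise. Both halves of a light interval are light. The dyadic intervals containing a given point are light when short enough and heavy when long enough. Hence the maximal light intervals partition $\mathbb R$. We call them *cells*.

On each cell that contains data, fit a polynomial by the method of Section 2, using the observations in that cell in their original order. Call the result $\tilde g_\lambda$.

**Theorem 2.** *Let $m\ge1$ and $1\le q<2$. Let $\hat\lambda$ be chosen from the data, in any way, among $L$ fixed positive values. Under any sequential design on $\mathbb R$, with $B$ as in (1.4),*

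$$E\,\frac1n\sum_{i=1}^n\Bigg|\frac{\tilde g_{\hat\lambda}(t_i)-g(t_i)}{\sigma\sqrt{a_{ii}(\hat\lambda)}}\Bigg|^q\le C\big\{(\log eL)^{q/2}+EB(\hat\lambda)^q\big\}. \tag{3.3}$$

*Consequently the expected fraction of the $g(t_i)$ missed by $\tilde g_{\hat\lambda}(t_i)\pm z\sigma\sqrt{a_{ii}(\hat\lambda)}$ is at most $z^{-q}$ times the right side.*

The cells are random, and a union bound over all candidates would bring back a logarithm. Part (a) of the next lemma takes its place, and plays the role of Wald's identity. Put $\beta_I^2=\rho\sigma^{-2}\int_I(g^{(m)})^2$. When the second definition in (1.4) is used, extend $g$ beyond $[0,1]$ by its Taylor polynomials of degree $m-1$ at the endpoints.

**Lemma 4.** *For every sequence $t_1,\dots,t_n$:*

(a) $\sum_I\min\{N(I),\kappa(I)\}^2/\kappa(I)\le4n$, *the sum being over all dyadic intervals;*

(b) $\sum_{\text{cells}}\kappa(I)\le Cn$;

(c) $a_{ii}(\lambda)\ge c/\kappa(I)$ *when $t_i$ is in the cell $I$;*

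(d) $\sum_{\text{cells}}\kappa(I)\beta_I^p\le CnB(\lambda)^p$ *for $1\le p\le4m$.*

*Proof.* (a) The sum equals

$$\sum_i\sum_{I\ni t_i}\min\{N(I)/\kappa(I),\ \kappa(I)/N(I)\}.$$

The ratio $N/\kappa$ at least doubles from an interval to its parent, so each inner sum is at most 4.

(b) If $I$ is heavy, one of the three dyadic intervals $I'$ that make up $3I$ has $N(I')>\kappa(I')/3$. By (a), the capacities of the heavy intervals therefore sum to at most $108n$. Each cell is half of a heavy interval, and has $2^{2m-1}$ times its capacity.

(c) In (3.2) take a smooth $f$ with $0\le f\le1$ that equals 1 on $I$, vanishes off $3I$, and has $J(f)\le C|I|^{1-2m}$.

(d) Under the first definition $\beta_I\le B(\lambda)$, and (b) applies. Under the second, put $h_I=|I\cap[0,1]|$ and $\Gamma=\sup|g^{(m)}|^2/\sigma^2$. Then $\beta_I^2\le\rho\Gamma h_I$ and $\kappa(I)h_I^{2m}\le\rho h_I$. Hence

$$\sum\kappa(I)\beta_I^{4m}\le\rho^{2m+1}\Gamma^{2m}=nB(\lambda)^{4m}.$$

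Smaller $p$ follow from Hölder's inequality and (b). ∎

*Proof of Theorem 2.* Take $\sigma=1$, and first fix $\lambda$. For every dyadic $I$, consider the first

$$N'(I)=\min\{N(I),\lfloor\kappa(I)\rfloor\}$$

observations that fall in $I$. Let $\Psi_I$ be the function $\Psi$ of (2.2) for this subsequence, evaluated at its errors. The event that observation $i$ is the $s$th member of the subsequence belongs to $\mathcal F_{i-1}$. Applying Lemma 1 on that event, as in (2.6), gives

$$E\Psi_I\le\sqrt2\sum_s(2s-1)P(N'(I)\ge s)=\sqrt2\,EN'(I)^2 .$$

Put $R(\lambda)=\sum_I\Psi_I/\kappa(I)$, summed over all dyadic intervals. By Lemma 4(a),

$$ER(\lambda)\le4\sqrt2\,n. \tag{3.4}$$

Now let $I$ be a cell with $N=N(I)\ge1$. Put $\kappa=\kappa(I)$ and $x=N/\kappa\le1$. Here $N'(I)=N$, and $\|\cdot\|$ will refer to the $N$ observations in $I$.

The Taylor polynomial $P$ of $g$ of degree $m-1$ at the left end of $I$ satisfies

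$$\sup_I|g-P|\le|I|^{m-1/2}\Big(\int_I(g^{(m)})^2\Big)^{1/2}=\beta_I/\sqrt\kappa .$$

From (2.1), $Q_{s,k}(v)\le KN\max v_i^2$, and so $\|v\|\le\sqrt{KN}\max|v_i|$. Therefore

$$\|\tilde g_\lambda-P\|\le2\|y-P\|\le2\|\varepsilon\|+2\sqrt K\beta_I .$$

Because $q<2$, we have $\sum_{k\le N}\{\log(eN/k)/k\}^{q/2}\le CN^{1-q/2}$. Let $Z_i(\lambda)$ denote the standardized error in (3.3) at this $\lambda$. Lemmas 3 and 4(c) give

$$\sum_{t_i\in I}|Z_i(\lambda)|^q\le C\kappa\,x^{1-q/2}\big(\|\varepsilon\|^q+\beta_I^q\big). \tag{3.5}$$

By (2.7) and the inequality $\log u\le u$,

$$\|\varepsilon\|^2\le\log(eL)+2\log(1/x)+\frac{\Psi_I}{L\kappa^2}.$$

Since $x^{1-q/2}\log(1/x)$ is bounded on $(0,1]$, the right side of (3.5) is at most

$$C\{\kappa(\log eL)^{q/2}+\kappa\beta_I^q+\Psi_I/(L\kappa)\}.$$

Summing over the cells and using Lemma 4(b) and (d),

$$\sum_{i=1}^n|Z_i(\lambda)|^q\le C\{n(\log eL)^{q/2}+nB(\lambda)^q+R(\lambda)/L\}.$$

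This holds on every sample path and for each of the $L$ values. Put $\lambda=\hat\lambda$, bound $R(\hat\lambda)$ by the sum of the $L$ variables $R(\lambda)$, and use (3.4). The last assertion is Markov's inequality. ∎

The spline entered only through Lemma 4(c). Suppose the design lies in $[0,1]$ and $\lambda<1$, so that cells containing data have length less than 1. Then (c) remains true if $J$ in (3.2) is replaced by any squared norm equivalent to that of $W_2^m(\mathbb R)$. Theorem 2 therefore also holds with the posterior variances of a Matérn prior of smoothness $m-\frac12$, with constants depending on that prior.

## 4. THE SMOOTHING SPLINE AS CENTER

We next ask whether the change of center was necessary.

**Theorem 3.** *Let $m=1$ and let $\lambda>0$ be nonrandom. Under any sequential design on $\mathbb R$,*

$$E\,\frac1n\sum_{i=1}^n\Bigg(\frac{g_{n,\lambda}(t_i)-g(t_i)}{\sigma\sqrt{a_{ii}(\lambda)}}\Bigg)^4\le C\{1+B(\lambda)^4\}. \tag{4.1}$$

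**Theorem 4.** *Let $m=2$ and $g=0$, and let the errors be independent $N(0,\sigma^2)$. For any sequence $\lambda_n>0$ there are sequential designs in $[0,1]$ with the following property. With probability tending to one, simultaneously for all $\lambda\ge\lambda_n$, the intervals (1.3) with $z=\frac13\sqrt{\log n}$ cover at most $n^{3/4}$ of the $n$ values. The same holds when $\sigma^2$ is replaced by $\hat\sigma^2=\mathrm{RSS}/\mathrm{tr}(I-A)$.*

Theorem 4 thus includes the cross validated procedure, whenever the search for $\lambda$ has a fixed positive lower limit. The design is an extreme one, chosen to keep the proof short.

*Proof of Theorem 3.* Take $\sigma=1$. Let $G(x,y)$ be the reproducing kernel for the inner product $\sum f(t_i)h(t_i)+\rho\int f'h'$. Then $a_{ii}=G(t_i,t_i)$, and the normal equations give

$$g_{n,\lambda}(x)-g(x)=\sum_i\varepsilon_iG(x,t_i)-\rho\int g'(y)\,\partial_yG(x,y)\,dy. \tag{4.2}$$

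Consider the positive piecewise linear solutions of $\rho\phi''=\sum_i\phi(t_i)\delta_{t_i}$. Let $\phi_-$ be one that is constant near $-\infty$, and $\phi_+$ one that is constant near $+\infty$. The first is nondecreasing and the second nonincreasing. Normalize them by $\rho(\phi_-'\phi_+-\phi_-\phi_+')=1$. Then

$$G(x,y)=\phi_-(\min(x,y))\,\phi_+(\max(x,y)).$$

Put $p(y)=1/G(y,y)$. The nonnegative functions $\phi_-'/\phi_-$ and $-\phi_+'/\phi_+$ sum to $p/\rho$. It follows that

$$0<G(x,y)\le G(x,x),\qquad|\partial_y\log G(x,y)|\le p(y)/\rho, \tag{4.3}$$

$$r(x,y):=G(x,y)\sqrt{p(x)p(y)}=\exp\Big\{-\frac1{2\rho}\Big|\int_x^yp\Big|\Big\}. \tag{4.4}$$

Reproducing the constant function gives $\sum_iG(t_i,y)=1$. With (4.3) this yields

$$\sum_ir(t_i,y)^2\le p(y). \tag{4.5}$$

On a cell $I$ we have

$$\kappa(I)/8\le p\le C\kappa(I). \tag{4.6}$$

The upper bound is proved as in Lemma 4(c). For the lower bound, let $y\in I$. The parent of $I$ is heavy, so more than $\kappa(I)/2$ design points lie within $4|I|$ of $y$. Average the inequality $f(y)^2\le2f(t_i)^2+8|I|J(f)$ over these points. This gives $G(y,y)\le8/\kappa(I)$.

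Let $y_I$ be the left end of $I$. Give functions on $I$ the Hilbert norm $|f|_I^2=f(y_I)^2+|I|\int_I(f')^2$. Evaluation at a point of $I$ then has squared norm at most 2. For every dyadic $I$, let $S_I$ be the functional $f\mapsto\sum\varepsilon_if(t_i)$, summed over the first $N'(I)$ observations in $I$.

A martingale $S$ in a Hilbert space, with differences $d_i$, satisfies the Burkholder–Rosenthal inequality (Pinelis (1994), Theorem 4.1)

$$E|S|^4\le C\Big\{E\Big(\sum E(|d_i|^2\mid\mathcal F_{i-1})\Big)^2+\sum E|d_i|^4\Big\}.$$

By (1.2) this gives $E|S_I|^4\le C\,EN'(I)^2$. By Lemma 4(a),

$$E\sum_I|S_I|^4/\kappa(I)\le Cn. \tag{4.7}$$

Let $Z(x)$ be (4.2) multiplied by $\sqrt{p(x)}$, and put $f_x=\sqrt{p(x)}\,G(x,\cdot)$. On a cell, (4.3) and (4.6) give

$$|f_x|_I\le Cf_x(y_I)\le Cr(x,y_I)/\sqrt{\kappa(I)}.$$

Splitting (4.2) over the cells, we obtain

$$|Z(x)|\le C\sum_{\text{cells}}r(x,y_I)\,\zeta_I,\qquad\zeta_I=|S_I|/\sqrt{\kappa(I)}+\beta_I .$$

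By (4.4) and (4.6), $r(x,\cdot)$ falls by a factor of at least $e^{1/16}$ across each cell that does not contain $x$. Hence $\sum r(x,y_I)^{2/3}\le C$, and Hölder's inequality gives

$$Z(x)^4\le C\sum_{\text{cells}} r(x,y_I)^2\zeta_I^4 .$$

Sum over $x=t_1,\dots,t_n$. By (4.5) and (4.6), $\sum_iZ(t_i)^4\le C\sum\kappa(I)\zeta_I^4$. Now (4.7) and Lemma 4(d) prove (4.1). ∎

*Proof of Theorem 4.* Take $\sigma=1$, and put $t_i=\frac12+\eta x_i$ with $\eta>0$ to be chosen. Let $\tau$ be the first $i$ with $y_i>\sqrt{\log n}$, or $\lfloor n^{3/4}\rfloor$ if that comes sooner. Set

$$x_i=n^i\quad(i\le\tau),\qquad x_i=(-1)^ix_\tau/\sqrt n\quad(i>\tau).$$

Since $n^{3/4}P(y_1>\sqrt{\log n})\to\infty$, we have $y_\tau>\sqrt{\log n}$ with probability tending to one. With $u_i=x_i/x_\tau$,

$$\sum u_i=1+o(1),\quad\sum u_i^2=2+o(1),\quad\sum u_iy_i=y_\tau+O_P(1),\quad\bar y=O_P(n^{-1/2}).$$

The least squares line in $u$ therefore has slope $(\frac12+o_P(1))y_\tau$. At both sites used after time $\tau$, its absolute value is at least $(\frac12-o_P(1))\sqrt{(\log n)/n}$.

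Let $h$ be the range of the design. Choose $\eta$ so small that $h\le\frac12$ and $h^3\le\lambda_nn^{-3}$ on every path. Since $n\lambda J(g_{n,\lambda})\le|y|^2$, the vector of fitted values lies within Euclidean distance $h^{3/2}|y|/\sqrt\lambda$ of the space of lines. Its projection on that space is the least squares line, because the spline residuals are orthogonal to lines. The two fits thus differ by $O_P(1/n)$, uniformly in $\lambda\ge\lambda_n$.

Each of the two sites has $(\frac12+o(1))n$ replicates. By (3.2), $a_{ii}\le(2+o(1))/n$ for $i>\tau$. All the standardized errors with $i>\tau$ are therefore at least $(8^{-1/2}-o_P(1))\sqrt{\log n}$ in absolute value, and $8^{-1/2}>\frac13$.

Finally, there are at most $\tau+2$ distinct sites, so $\hat\sigma^2\le|y|^2/(n-\tau-2)=1+o_P(1)$. ∎

## 5. ON MEAN SQUARE ERROR, AND ON DESIGNS IN THE PLANE

Two features of Theorem 1 cannot be given up: the allowance for a small fraction of misses, and the single design variable. In this section an *estimate* is any rule, possibly randomized, that produces values $\hat g(t_1),\dots,\hat g(t_n)$. It may use knowledge of $\sigma$ and of the design rule.

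**Theorem 5.** *Let the errors be independent $N(0,\sigma^2)$, and let $n$ be sufficiently large.*

(a) *There is a sequential design on the line under which every estimate has, for some polynomial $g$ of degree at most one,*

$$E\sum_{i=1}^n(\hat g(t_i)-g(t_i))^2\ge\frac{\sigma^2}{400}\log\Big(1+\frac n{100}\Big).$$

(b) *There is a sequential design in the unit disc under which every estimate has the following defect for some linear $g$. With probability at least $2/5$, at least $2n/5$ of its errors exceed $\sigma n^{-1/4}/160$ in absolute value. With another design the same is true for a linear $g$ with gradient of length at most $11\sigma$, the threshold being $\sigma\sqrt{(\log n)/n}/120$.*

(c) *Let $a_{ii}(\lambda)$ be those of the planar thin plate spline, $J(f)=\iint(f_{uu}^2+2f_{uv}^2+f_{vv}^2)$, with $\lambda>0$ nonrandom. There is a sequential design in the unit disc under which, for every estimate and every $z\le n^{1/4}/720$, the intervals $\hat g(t_i)\pm z\sigma\sqrt{a_{ii}(\lambda)}$ have expected coverage at most 92% for some linear $g$.*

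For a fixed design, least squares makes the left side in (a) at most $2\sigma^2$. Part (a) is in the spirit of Lai and Wei (1982) and Khamaru et al. (2021), and is included for comparison. The construction below is the feedback code of Schalkwijk and Kailath (1966), read as a design. Related designs are used by Lattimore (2023).

*Proof.* Take $\sigma=1$, and fix numbers $r_i>0$. Let $\theta$ be standard normal, and put $g_\theta(u,v)=u-\theta v$. Observe at

$$t_i=r_i(\theta_{i-1},1),$$

where $\theta_i$ is the posterior mean of $\theta$ given $y_1,\dots,y_i$ in this model. It is a fixed linear function of those observations. The posterior variance $w_i$ is nonrandom, with $w_0=1$ and $1/w_i=1/w_{i-1}+r_i^2$.

Given the earlier observations, $g_\theta(t_i)=r_i(\theta_{i-1}-\theta)$ is $N(0,\ell_i)$, where $\ell_i=r_i^2w_{i-1}$. Under this mixture $P_1$, the $y_i$ are therefore independent $N(0,1+\ell_i)$. Under the law $P_0$ given by $g=0$ and the same design rule, they are independent $N(0,1)$. By Pinsker's inequality, the total variation distance between the two laws of $y$ is at most

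$$\Delta=\Big(\sum\ell_i^2/8\Big)^{1/2}. \tag{5.1}$$

(a) Take $r_i=1/10$. The design then lies on the line $v=1/10$, where $g_\theta$ has degree one. Here $\ell_i=1/(99+i)$, so $\Delta<0.04$.

Put $H=\sum\ell_i\ge\log(1+n/100)$ and $W=\sum g_\theta(t_i)^2$. Then $EW=H$ and $EW^2\le3H^2$. By the Paley–Zygmund inequality, $P_1(W\ge H/2)\ge1/12$.

Let $\mathcal E$ be the event $\sum\hat g(t_i)^2<H/8$. If $P_0(\mathcal E)\le0.98$, the risk at $g=0$ is at least $H/400$. Otherwise $P_1(\mathcal E)>0.94$, and $\mathcal E\cap\{W\ge H/2\}$ has $P_1$-probability above $0.02$. On that event the loss is at least $H/8$. Some $\theta$ therefore has risk at least $H/400$.

(b) Take $r_i^2=\ell(1+\ell)^{i-1}$ with $\ell\le1/(4\sqrt n)$. Then $\ell_i=\ell$ for all $i$, and $\Delta<0.09$. Consider two events under $P_1$.

- At least $4n/5$ of the $|g_\theta(t_i)|$ exceed $\sqrt\ell/40$. Each fails to do so with probability at most $0.02$. By Markov's inequality the event has probability at least $0.9$.
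- $|\theta|$ and all the $|\theta_i|$ are at most 10. By the maximal inequality for martingales this has probability at least $0.99$.

Modify the design by truncating $\theta_{i-1}$ at $\pm10$. This changes nothing on the second event, and it does not change the law of $y$ under $P_0$.

Let $\mathcal E$ be the event that fewer than $2n/5$ of the $|\hat g(t_i)|$ exceed $\sqrt\ell/80$. If $P_0(\mathcal E)\le0.6$, then $g=0$ has the stated defect with threshold $\sqrt\ell/80$. Otherwise $\mathcal E$ and the two events above occur together with $P_1$-probability greater than $0.6-0.09-0.1-0.01=0.4$. When they do, at least $2n/5$ errors exceed $\sqrt\ell/80$. So some $g_\theta$ with $|\theta|\le10$ has the defect.

For $\ell=(\log n)/(2n)$ we have $r_n^2\le\ell\sqrt n\to0$, so the design lies in the unit disc. This proves the second assertion. For the first, take $\ell=1/(4\sqrt n)$. Shrink the design into the disc and enlarge the gradients by the same factor, which leaves all the $g_\theta(t_i)$ unchanged.

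(c) Shrink the last design into a disc of radius $\eta$. By the Sobolev and Poincaré inequalities, each $f$ is within $C\eta\sqrt{J(f)}$ of a linear function on that disc. If $y$ is orthogonal to the value vectors of linear functions, (3.1) then gives $y'Ay\le C\eta^2|y|^2/\lambda$. Hence

$$\mathrm{tr}A\le3+Cn\eta^2/\lambda\le4$$

for small $\eta$, and at most $n/5$ of the $a_{ii}$ exceed $20/n$.

For $z\le n^{1/4}/720$, all the other intervals have half-length below $n^{-1/4}/160$. By (b), at least $n/5$ intervals miss with probability at least $2/5$. The expected fraction missed is thus at least 8%. ∎

The threshold $n^{-1/4}$ in (b), and with it (c), uses gradients that grow very rapidly with $n$. The thin plate penalty permits this, since $J$ vanishes on linear functions. The second assertion of (b) shows that a logarithm remains even when the gradient is bounded. We do not know whether the rate $n^{-1/4}$ can be attained in the plane, nor the smallest multiplier that gives 95% coverage on the line.
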